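\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{observation}[proposition]{Observation}
\newcommand{\PosSLP}{\textup{\textsc{PosSLP}}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{Finding the Best Variant by the Lexicographic LWAE Method is Equivalent to PosSLP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anholcer and F\"ul\"op derive a unique Pareto-optimal weight vector from a Pairwise Comparison Matrix (PCM) by repeatedly minimizing the worst absolute error. We ask whether the resulting ranking can be computed. We prove that the weights are Lipschitz continuous and monotone in the data, and that they can be approximated within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Nevertheless, finding the best variant is polynomial-time equivalent to \PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. This holds already for acyclic win--draw--loss data, with entries $a$, $1$ and $1/a$, for every rational $a>1$. For such data on $n$ variants, the two largest weights can have a nonzero relative difference of at most $2^{-2^{c\sqrt n}}$, and the best variant can change $2^{c\sqrt n}$ times as $a$ grows from $2$ to $3$. We also show that the largest possible algebraic degree of the weight vector of a rational PCM is exactly $3\cdot 2^{n-3}$.
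\end{abstract}

\section{Introduction}

In the Analytic Hierarchy Process \cite{Saaty} the Decision Maker compares $n$ variants two at a time. The answers form a pairwise comparison matrix $A=[a_{ij}]$, that is, a positive matrix with $a_{ji}=1/a_{ij}$. The matrix is consistent if
\begin{equation}\label{consistent}
a_{ij}=\frac{v_i}{v_j},\qquad i,j=1,\dots,n,
\end{equation}
for some positive vector $v$. In general a weighting method is needed to select a vector for which (\ref{consistent}) holds approximately.

The weights are then used to rank the variants and to choose the best one. For the two standard methods this can be done exactly in polynomial time. The geometric mean method compares row products, and the coordinates of the principal eigenvector lie in one number field of degree at most $n$. We will see that for a method based on absolute errors, the ranking is a problem of a different kind from the approximation of the weights.

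The difference is visible on the simplest data. Let $G$ be a digraph without loops or cycles of length two, and let $a>1$. The \emph{ordinal} matrix $A(G,a)$ has $a_{ij}=a$ and $a_{ji}=1/a$ if $(i,j)$ is an arc of $G$. In that case we say that $i$ \emph{beats} $j$. All the other entries are equal to $1$ and represent \emph{draws}.

\section{Problem formulation}

The least worst absolute error (LWAE) problem \cite{ChooWedley} is
\begin{equation}\label{lwae}
\min\Big\{\max_{i,j}\Big|a_{ij}-\frac{v_i}{v_j}\Big| \;:\; v>0,\ v_1=1\Big\}.
\end{equation}
It may have many solutions, and they need not be Pareto-optimal in the sense of \cite{BCC}. Anholcer and F\"ul\"op \cite{AF} solve (\ref{lwae}) with a network algorithm, fix the ratios along the cycles of binding constraints, and minimize the worst remaining error in the same way until all the ratios are fixed. We denote the result by $v(A)$ and call the procedure the \emph{lexicographic LWAE method}.

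It is proved in \cite{AF} that $v(A)$ is Pareto-optimal and that a single problem (\ref{lwae}) can be solved to any accuracy. However, the output of each round is the input of the next one, and rounding may change the cycles that get contracted. So two questions remain. Can $v(A)$ itself be approximated in polynomial time? And can one decide which of its coordinates is the largest?

The answer to the second question involves the following problem. A \emph{straight-line program} starts with the constants $0$ and $1$ and in each step adds, subtracts or multiplies two earlier values. \PosSLP{} asks whether the last value is positive. Allender et al.\ \cite{ABKM} proved that $\mathrm{P}^{\PosSLP}$ is exactly the class of languages decidable in polynomially many steps when arithmetic operations and comparisons of rational numbers have unit cost. This class contains the sum-of-square-roots problem and lies in the counting hierarchy. \PosSLP{} is not known to be in NP; see \cite{BJ} for conditional evidence of its hardness. Other numerical problems whose exact versions are equivalent to it can be found in \cite{ESY,RMDP}.

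The closest relative of our problem is the one in which the errors are measured on the logarithmic scale. Its minimax version is solved by tropical algebra \cite{Krivulin}, and its lexicographic version is the max-balancing problem of Schneider and Schneider \cite{SS}. For $A(G,a)$, max-balancing gives a ranking which is computable in polynomial time and independent of $a$. The ranking given by the eigenvector may depend on $a$ \cite{GLD,BC}, and that method also violates monotonicity \cite{CP}. We are not aware of earlier results on these questions for $v(A)$.

Several of our tools are adapted from other work. The cut and cycle conditions of Section \ref{sec_approx} are nonlinear versions of those for max-balancing \cite{SS,RSS}. Newton's method is combined with a separation bound as in \cite{ABKM,ESY}. Tarasov and Vyalyi \cite{TV} represent numbers as differences and multiply them by squaring, and Miltzow and Schmiermann \cite{MS} use a curved function at a very small scale as a substitute for squaring. Our main task is to make the lexicographic method perform such operations when the input contains no numbers other than $a$, $1$ and $1/a$.

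In Section \ref{sec_approx} we prove that $v(A)$ is stable and can be approximated in polynomial time. In Section \ref{sec_exact} we find its largest possible algebraic degree and compute the exact ranking with an oracle for \PosSLP. In Section \ref{sec_hard} we simulate straight-line programs by ordinal matrices and obtain the main result, Theorem \ref{main}.

\section{Approximation of the weights}\label{sec_approx}

We write $w_i=\ln v_i$, $w(A)=\ln v(A)$ and $M=\max a_{ij}$. Vectors $w$ that differ by a constant are identified. As in \cite{AF}, for a \emph{level} $z\ge0$ and an arc $(i,j)$ of the complete digraph we put
\[
L_{ij}(z)=\max\Big\{a_{ij}-z,\frac1{a_{ji}+z}\Big\},\qquad l_{ij}(z)=-\ln L_{ij}(z).
\]
The first term gives the maximum up to the \emph{breakpoint} $a_{ij}-a_{ji}$, and the second one beyond it. Hence $l_{ij}$ is continuous, $l_{ij}(0)+l_{ji}(0)=0$, and on each of the two pieces
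\begin{equation}\label{deriv}
\frac1{2M}\le l_{ij}'(z)\le M,\qquad |l_{ij}''(z)|\le M^2\qquad(0\le z\le M).
\end{equation}
Define the \emph{slack} and the \emph{error} of the arc $(i,j)$ by
\[
\rho_{ij}(w,z)=l_{ij}(z)+w_i-w_j,\qquad
E_{ij}(w)=\max\Big\{a_{ij}-\frac{v_i}{v_j},\ \frac{v_j}{v_i}-a_{ji}\Big\}.
\]
The slack has the same sign as $z-E_{ij}$, and $E_{ij}$ is strictly increasing in $w_j-w_i$. The errors $E_{ij}$ and $E_{ji}$ have opposite signs or are both zero. The nonnegative one equals the larger of $|a_{ij}-v_i/v_j|$ and $|a_{ji}-v_j/v_i|$.

We call $w$ \emph{$\theta$-balanced} if for every nonempty proper set $S$ of variants there is a level at which the smallest slack of an arc leaving $S$ and the smallest slack of an arc entering $S$ both lie in $[-\theta,\theta]$. For $\theta=0$ we say \emph{balanced}. This means that for every $S$ the largest error leaving $S$ equals the largest error entering $S$.

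\begin{observation}\label{paths}
Assume that for every arc $(i,j)$ with $E_{ij}>0$ there is a path from $j$ to $i$ whose arcs have errors at least $E_{ij}$. Then $w$ is balanced.
\end{observation}

\begin{proof}
Take an arc of largest error among those crossing the boundary of $S$. If its error is positive, the return path crosses in the opposite direction with the same error. Otherwise all the crossing arcs have error zero.
\end{proof}

Given a partition of the variants into classes, the \emph{reduced network} has the classes as nodes. Its arcs are all the arcs between different classes, with the slacks as lengths. A \emph{shift} adds a constant to $w$ on each class, which does not change the lengths of the cycles. A level is \emph{feasible} if there is no negative cycle. In that case the shift by shortest path distances makes all the slacks in the reduced network nonnegative.

The feasible levels form an interval $[z^\star,\infty)$, and at $z^\star$ some cycle has length zero. This follows by continuity if $z^\star>0$, and from $l_{ij}(0)+l_{ji}(0)=0$ if $z^\star=0$. Thus Step 2 of Algorithm \ref{alg} can always be performed for $\theta=0$. The method of \cite{AF} is a run of this algorithm with $\theta=0$, because a strongly connected component can be contracted one cycle at a time.

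\begin{algorithm}[ht]
\caption{Contraction with tolerance $\theta$}\label{alg}
\begin{enumerate}
\item[Step 1:] Let every variant form its own class. Set $w\gets0$ and $z\gets M$.
\item[Step 2:] Shift $w$ and replace $z$ with a level in $[0,z]$ so that all the arcs of the reduced network have slack at least $-\theta$, and all the arcs of some cycle $C$ in it have slack at most $\theta$.
\item[Step 3:] Merge the classes on $C$. If one class is left, then STOP. Otherwise go to Step 2.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{output}
The output of Algorithm \ref{alg} is $\theta$-balanced.
\end{lemma}

\begin{proof}
Let $z_1\ge z_2\ge\dots$ be the levels of the successive rounds. Given $S$, let $t$ be the first round that creates a class meeting both $S$ and its complement. The cycle of this round has an arc leaving $S$ and an arc entering $S$. Their slacks at $z_t$ are at most $\theta$, and later shifts do not change them. The ends of any crossing arc are merged in some round $t'\ge t$. So its final slack is at least $-\theta$ at $z_{t'}$, and hence also at $z_t$.
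\end{proof}

\begin{proposition}\label{unique}
The vector $w(A)$ is the only balanced vector. It is also the only vector that lexicographically minimizes the list of the numbers $|a_{ij}-v_i/v_j|$ sorted in nonincreasing order.
\end{proposition}

\begin{proof}
By Lemma \ref{output}, $w(A)$ is balanced. It suffices to show that a balanced $w$ is lexicographically strictly better than $w+d$ for every nonconstant $d$. Among the arcs with $d_i\ne d_j$ choose an arc $(i,j)$ with the largest error $z$ at $w$. Put $S=\{k:d_k\ge\max(d_i,d_j)\}$. The largest error crossing the boundary of $S$ is $z$, so some arc entering $S$ has error $z$ at $w$. At $w+d$ its error exceeds $z$. The pairs with equal values of $d$ contribute the same numbers to both lists, and the claim follows.
\end{proof}

The next lemma shows that it does no harm to contract a wrong cycle, as long as its constraints are almost binding.

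\begin{lemma}\label{gap}
If $w$ is $\theta$-balanced and $d=w-w(A)$, then $\max d_i-\min d_i\le(n-1)\theta$.
\end{lemma}

\begin{proof}
Otherwise there is a nonempty proper set $S$ with $d_i-d_j>\theta$ for all $i\in S$, $j\notin S$. Let $z$ and $\bar z$ be the levels associated with $S$ for $w$ and $w(A)$, respectively. If $z\ge\bar z$, every arc leaving $S$ has $\rho_{ij}(w,z)>\theta$. If $z\le\bar z$, an arc entering $S$ with $\rho_{ij}(w(A),\bar z)=0$ has $\rho_{ij}(w,z)<-\theta$. Both cases contradict the choice of $z$.
\end{proof}

\begin{corollary}\label{stable}
Let $A$ and $A'$ be PCMs with entries at most $M$, and let $d=w(A')-w(A)$.
\begin{enumerate}
\item We have $\max d_i-\min d_i\le(n-1)M^2\max_{i,j}|\ln a'_{ij}-\ln a_{ij}|$.
\item If $A'$ arises from $A$ by increasing $a_{pq}$ and adjusting $a_{qp}$, then none of the ratios $v_p/v_k$ decreases.
\end{enumerate}
\end{corollary}

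\begin{proof}
On the two pieces, $|\partial l_{ij}/\partial\ln a_{ij}|$ equals $a_{ij}/(a_{ij}-z)\le M^2$ and $a_{ji}/(a_{ji}+z)\le1$. So $w(A')$ is $\theta$-balanced for $A$ with $\theta=M^2\max|\ln a'_{ij}-\ln a_{ij}|$, and Lemma \ref{gap} gives the first part.

For the second part, suppose that $S=\{k:d_k>d_p\}$ is nonempty. The arc $(p,q)$ does not leave $S$, and $(q,p)$ does not enter it. Hence passing from $A,w(A)$ to $A',w(A')$ strictly increases every error entering $S$ and strictly decreases every error leaving $S$. This is impossible, as both vectors are balanced for their matrices.
\end{proof}

\begin{theorem}\label{approx}
For a rational PCM $A$, the vector $w(A)$ can be computed within $\varepsilon$ in every coordinate in time polynomial in the bit size of $A$ and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Choose $\gamma=M/2^k$ so that $\theta=3nM\gamma\le\varepsilon/n$. We use only levels that are multiples of $\gamma$. By a fixed polynomial-time procedure, round $l_{ij}(z)$ to a multiple of $\gamma$ in $[l_{ij}(z),l_{ij}(z)+2\gamma]$. Call a level \emph{accepted} if the reduced network with the rounded lengths has no negative cycle. At an accepted level a shift makes the rounded slacks nonnegative, and thus the true slacks at least $-2\gamma$. The level $M$ is accepted at the start, and the level chosen in a round remains accepted after the merge.

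If $0$ is accepted, choose it and let $C$ be any pair of opposite arcs of the reduced network. Their slacks add up to zero, so both are at most $2\gamma$. Otherwise bisection finds an accepted level $z$, not above the current one, such that $z-\gamma$ is not accepted. Let $C$ be a negative cycle found at $z-\gamma$. By (\ref{deriv}) its true length at $z$ is less than $nM\gamma$. After the shift each of its slacks is therefore at most $nM\gamma+2n\gamma\le\theta$.

This implements Step 2. The differences $w_i-w_j$ remain multiples of $\gamma$ bounded by $\ln(2M)+2\gamma$, and there are fewer than $n$ rounds. Lemmas \ref{output} and \ref{gap} finish the proof.
\end{proof}

\section{Exact comparison of the weights}\label{sec_exact}

We first determine how complicated the exact weights can be. We use Hilbert's irreducibility theorem in the following form \cite[Chapter 9]{Lang}: if $F(T,X)$ is irreducible over a number field and involves $X$, then $F(t,X)$ is irreducible over that field for infinitely many $t\in\mathbb Z$.

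\begin{proposition}\label{degree}
For a rational PCM of order $n\ge3$, the field generated by the coordinates of $v(A)$ has degree at most $3\cdot2^{n-3}$ over $\mathbb Q$. The bound is attained for every $n\ge 3$.
\end{proposition}

\begin{proof}
Run Algorithm \ref{alg} with $\theta=0$, and let the cycle of round $t$ have $n_t$ arcs. Multiplying the equalities $v_i/v_j=L_{ij}(z_t)$ along it gives
\begin{equation}\label{cycle_eq}
P_t(z_t)-c_tQ_t(z_t)=0.
\end{equation}
Here $P_t$ is a product of factors $a_{ij}-z$ and $Q_t$ is a product of factors $a_{ji}+z$, with $n_t$ factors in total. The number $c_t$ is a product of $n_t$ ratios inside the old classes. The polynomial $P_t-c_tQ_t$ is nonzero, since $P_t/Q_t$ is strictly decreasing near $z_t$. Every ratio inside the new class is a product of at most $2n$ old ratios and numbers $L_{ij}(z_t)^{\pm1}$.

So the degree is at most $\prod n_t$, where $\sum(n_t-1)=n-1$. If $z_1=0$, then $A$ is consistent and the weights are rational. Otherwise $n_1\ge3$, because $l_{ij}(z_1)+l_{ji}(z_1)>0$. Then $n_1\le3\cdot2^{n_1-3}$ and $n_t\le2^{n_t-1}$ give the bound.

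To attain it, take small rational numbers $\delta_3,\dots,\delta_n$ and put
\[
a_{12}=a_{23}=2,\qquad a_{31}=2+\delta_3,\qquad a_{1j}=\tfrac32+\delta_j,\qquad a_{j2}=\tfrac32\quad(j\ge4).
\]
All the other pairs are draws. Let $v_1=1$, $v_2=1/x$ and $v_3=1/x^2$, where $x$ and $v_4,\dots,v_n$ are the roots near $1$ of
\[
x^3+\delta_3x^2-1=0,\qquad xv_j^2+\delta_jv_j-1=0.
\]
The arcs $(1,2)$, $(2,3)$, $(3,1)$ have a common error near $1$. For each $j\ge4$, the arcs $(1,j)$ and $(j,2)$ have a common error near $1/2$. All the other errors are below $1/4$. By Observation \ref{paths} and Proposition \ref{unique}, $v=v(A)$.

The polynomials $T(X^3-1)+X^2$ and $T(xX^2-1)+X$ are linear in $T$ with coprime coefficients, hence irreducible. So we can choose $\delta_3,\delta_4,\dots$ in turn, as reciprocals of integers of large absolute value, to make each equation irreducible over the field generated so far.
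\end{proof}

\begin{lemma}\label{separation}
There is a number $K$, given by a fixed polynomial in the bit size of $A$, such that distinct coordinates of $w(A)$ differ by at least $2^{-2^K}$.
\end{lemma}

\begin{proof}
Let $\hgt$ be the absolute logarithmic Weil height \cite[Chapter 1]{BG}. It satisfies $\hgt(1/\alpha)=\hgt\alpha$, $\hgt(\alpha\beta)\le\hgt\alpha+\hgt\beta$ and $\hgt(\alpha\pm\beta)\le\hgt\alpha+\hgt\beta+\ln2$. A root of a nonzero polynomial has height at most $\ln2$ plus the sum of the heights of the coefficients. Finally, $|\alpha|\ge\exp(-\deg\alpha\cdot\hgt\alpha)$ for $\alpha\ne0$.

Let $H_t$ be the maximum of $1$, the heights of the entries of $A$, and the heights of the ratios fixed in the first $t$ rounds. The coefficients in (\ref{cycle_eq}) have height $O(nH_{t-1})$. Hence $\hgt z_t=O(n^2H_{t-1})$ and $H_t=O(n^3H_{t-1})$. Thus $v_i/v_j-1$ has height at most $n^{O(n)}H_0$ and degree at most $2^n$. If it is nonzero, its absolute value is at least $\exp(-n^{O(n)}H_0)$. For $v_i<v_j$ we have $w_j-w_i\ge1-v_i/v_j$, and the lemma follows.
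\end{proof}

Bisection would need exponentially many steps to reach this accuracy. Instead we linearize all the cycles at once. We use the result of Megiddo \cite{Megiddo} that, given arc costs and positive arc times, the minimum cost-to-time ratio of a cycle can be found with a number of arithmetic operations and comparisons polynomial in the size of the network.

\begin{lemma}\label{newton}
Algorithm \ref{alg} with $\theta=2^{-2^k}$ can be carried out, with a rational vector $v$ stored in place of $w$, using a number of rational arithmetic operations and comparisons polynomial in $n$, $\log M$ and $k$.
\end{lemma}

\begin{proof}
We keep the current level $z$ rational and feasible. The numbers $e^{\rho_{ij}}=v_i/(v_jL_{ij}(z))$ are rational, so the Bellman--Ford algorithm in multiplicative form tests feasibility and finds the shifts. Let $z^\star$ be the smallest feasible level of the current round, and let $\Gamma=2n^2M^3$.

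First lower $z$ to the smallest feasible breakpoint in $[0,z]$, if there is one. Now every $l_{ij}$ is given by a single formula on $[z^\star,z]$, and $l'_{ij}$ will denote the derivative of that formula. Then bisect until $z-z^\star\le\eta=1/(4\Gamma)$.

Put $u=z-z^\star$. Shift so that the slacks in the reduced network are nonnegative, and compute
\[
\hat u=\min_C\frac{\sum_{(i,j)\in C}(e^{\rho_{ij}}-1)}{D_C},\qquad D_C=\sum_{(i,j)\in C}l'_{ij}(z),
\]
where $C$ ranges over its cycles. Let $\Lambda_C(z)$ be the length of $C$. By (\ref{deriv}), $D_C\ge|C|/(2M)\ge1/M$ and
\[
|\Lambda_C(z)-\Lambda_C(z^\star)-uD_C|\le\tfrac12|C|M^2\eta^2\le M^3\eta^2D_C.
\]
Since $\Lambda_C(z^\star)\ge0$ and $e^\rho-1\ge\rho$, we get $\hat u\ge u-M^3\eta^2$. A cycle with $\Lambda_C(z^\star)=0$ has $\Lambda_C(z)\le nM\eta\le1$, so its numerator is at most $\Lambda_C(z)+(nM\eta)^2$. This gives $\hat u\le u+(1+n^2)M^3\eta^2$.

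Therefore $|\hat u-u|\le\Gamma\eta^2$, and the level $\min\{z,z-\hat u+\Gamma\eta^2\}$ is feasible and within $2\Gamma\eta^2$ of $z^\star$. Repeating this step, with $\eta$ replaced by $2\Gamma\eta^2$, we have $2\Gamma\eta=2^{-2^k}$ after $k$ steps. Shift once more. A cycle of length zero at $z^\star$ now consists of arcs with $e^{\rho_{ij}}\le1+2nM\eta\le1+\theta$. Any cycle of arcs with $e^{\rho_{ij}}\le1+\theta$ completes Step 2.
\end{proof}

\begin{theorem}\label{upper}
For a rational PCM $A$, the ranking given by $v(A)$, including all the ties, can be computed in polynomial time with an oracle for \PosSLP.
\end{theorem}

\begin{proof}
Compute $\varepsilon=2^{-2^K}$ of Lemma \ref{separation} by repeated squaring, and apply Lemma \ref{newton} with $n\theta\le\varepsilon/10$. By Lemmas \ref{output} and \ref{gap}, $v_i(A)>v_j(A)$ if and only if the computed ratio $v_i/v_j$ exceeds $1+\varepsilon/2$. Now use the result of \cite{ABKM} quoted above.
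\end{proof}

\section{Arithmetic with ordinal matrices}\label{sec_hard}

We are going to build a digraph $G$ together with the balanced vector $w$ of $A(G,a)$. The digraph will not depend on the real number $a>1$. We call $w_x$ the \emph{position} of the vertex $x$. Put
\[
h=\ln a,\qquad g(s)=\ln(1+a-e^s)\quad(0\le s\le h).
\]
The function $g$ is decreasing, and $h-s\le g(s)\le h$.

If $i$ beats $j$ and the \emph{drop} $s=w_i-w_j$ lies in $[0,h]$, then $E_{ij}=a-e^s$ and $E_{ji}\le0$. If $i$ and $j$ draw and $t=w_j-w_i\ge0$, then $E_{ij}=e^t-1$ and $E_{ji}\le0$. The errors $a-e^s$ and $e^t-1$ are equal exactly when $t=g(s)$. So equal errors along a path of wins mean linear interpolation of the positions, while a draw introduces the nonlinear function $g$. We use the former to add and the latter to multiply. The paths are made shorter as the computation proceeds, so that the method fixes them in the right order.

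Fix a positive integer $R$, and let $k_r=100(2R-r)$ for $r=0,\dots,R$. All the paths that we add are paths of wins, with the same drop on every arc of a path. We start with the \emph{spine}, a path with $5k_0$ arcs that ends at position $0$. Its drop $s_0$ is the root of $5k_0s_0=g(s_0)$. Put
\[
\Delta=k_0s_0,\qquad \sigma=2s_0=\frac{\Delta}{100R},\qquad\text{so that}\qquad 5\Delta<h\le5\Delta+\sigma/2.
\]
Let $b_0,\dots,b_5$ be the vertices of the spine at the positions $0,\Delta,\dots,5\Delta$. The \emph{deviation} of a vertex is $u_x=w_x-3\Delta$.

The spine has \emph{rank} $0$. Every further path has a rank $r\le R$, larger than the ranks of the paths that created its old endpoints. Its other vertices are new. We use two gates.

\begin{itemize}
\item The gate $\mean(x,y)$ requires $|u_x|,|u_y|\le4\sigma$. Add a path from $b_4$ to $x$ and a path from $y$ to $b_2$, both of rank $r$ with $k_r$ arcs. Add a third path, of rank $r+1$ with $k_{r+1}$ arcs, from the midpoint of the first to the midpoint of the second. The output is the midpoint of the third path. Its deviation is $(u_x+u_y)/4$, which is at most $2\sigma$ in absolute value.
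\item The gate $\lift(x)$ requires $|u_x|\le2\sigma$. Add a path of rank $r$ with $2k_r$ arcs from a new vertex to $x$. Its drop $s$ is the unique root in $(0,h)$ of
\begin{equation}\label{lift}
3\Delta+u_x+2k_rs=g(s),
\end{equation}
so the path starts at position $g(s)$. The output is the predecessor of $x$ on this path. We denote its deviation $u_x+s$ by $f_r(u_x)$.
\end{itemize}

\begin{lemma}\label{drops}
All the drops lie in $(0,2\sigma]$, and a path of larger rank has a larger drop. In particular, the output of $\lift$ is an admissible input of $\mean$.
\end{lemma}

\begin{proof}
We claim that the drop of a path of rank $r$ satisfies $|k_rs-\Delta|\le4\sigma$. The three paths of $\mean$ descend by $\Delta-u_x$, $\Delta+u_y$ and $\Delta+(u_x-u_y)/2$, so the claim holds for them. For $\lift$, the bound $g(s)\le h$ gives $2k_rs\le2\Delta+3\sigma$, and so $s\le2\sigma$. Then $g(s)\ge h-s$ gives $2k_rs\ge2\Delta-4\sigma$. The lemma follows from the claim, since $k_r\ge100R$ and
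\[
\frac{\Delta+4\sigma}{\Delta-4\sigma}=\frac{25R+1}{25R-1}<1+\frac1{2R}<\frac{k_r}{k_{r+1}}.\qedhere
\]
\end{proof}

After all the gates have been placed, we choose vertices $p,q$ with $|u_p|,|u_q|\le2\sigma$ and add two \emph{finalists} $X$ and $Y$. Let $U$ consist of the vertices after the midpoint on the spine and on each path ending at $b_2$. The positions in $U$ are at most $2.5\Delta+2\sigma$, and those outside $U$ are at least $2.5\Delta-2\sigma$. Let $o$ be a lowest vertex outside $U$. It is no higher than the midpoint of the spine, so it differs from $p$ and $q$.

The vertex $X$ beats $U\cup\{p\}$, the vertex $Y$ beats $U\cup\{q\}$, and all the pairs not mentioned so far are draws. Define $v_X$ and $v_Y$ as the unique roots of
\begin{equation}\label{finalists}
a-\frac{v_X}{v_p}=F(v_X),\qquad a-\frac{v_Y}{v_q}=F(v_Y),\qquad F(t)=\max\Big\{t-a,\ \frac t{v_o}-1\Big\}.
\end{equation}

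\begin{lemma}\label{certificate}
The digraph $G$ is acyclic, and the vector constructed above is $w(A(G,a))$. The finalists have the two largest weights. The difference $w_X-w_Y$ has the same sign as $w_p-w_q$ and is not larger in absolute value.
\end{lemma}

\begin{proof}
For a vertex $x$ created on a path with drop $s_x$, put $z_x=a-e^{s_x}$. Put also $z_X=F(v_X)$ and $z_Y=F(v_Y)$. We will verify two properties:
\begin{enumerate}
\item[(i)] $E_{xy}\le\min\{z_x,z_y\}$ for all $x\ne y$;
\item[(ii)] every $x$ is joined with $b_0$, in both directions, by paths of the complete digraph whose errors are at least $z_x$.
\end{enumerate}
They give a return path through $b_0$ for every arc, so Observation \ref{paths} and Proposition \ref{unique} then identify $w$.

Leave the finalists aside for a moment. Property (i) holds for the wins by Lemma \ref{drops}. For the draws it suffices to show that $|w_x-w_y|\le g(s_x)$ for all $x,y$. All the positions lie between $0$ and $5\Delta=g(s_0)$, which settles the case of $x$ on the spine. For any other $x$ we have $g(s_x)\ge5\Delta-2\sigma>4\Delta$, and by the definition of the gates $2\Delta\le w_x\le g(s_x)$. This implies the required inequality.

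Property (ii) holds on the spine, which is closed into a cycle of equal errors by the draw $(b_0,b_5)$. It extends to the other paths by induction on the rank, again by Lemma \ref{drops}. For $\lift$ we use the draw from $b_0$ to the first vertex of the path, whose error is $e^{g(s)}-1=a-e^s$.

Now consider $X$. At $t=e^{5\Delta}<a$ we have $F(t)=t/v_o-1$. Both $t/v_p$ and $t/v_o$ exceed $1$, so
\[
\frac t{v_p}+\frac t{v_o}\le1+\frac{t^2}{v_pv_o}\le1+e^{4.5\Delta+4\sigma}<1+a.
\]
Thus $a-t/v_p>F(t)$, which gives $w_X>5\Delta$. By (\ref{finalists}),
\[
e^{2\Delta}-1<z_X<a-e^{2\Delta-2\sigma}<a-e^{2\sigma},
\]
so $z_X<z_x$ for every old vertex $x$. Among the arcs from $X$ to the old vertices, $(X,p)$ has the largest error, because $p$ is the highest vertex beaten by $X$. This error is $z_X$. A positive error of an arc from an old vertex $x$ to $X$ equals $v_X/v_x-a$ if $X$ beats $x$, and $v_X/v_x-1$ otherwise. These expressions are largest at $b_0$ and $o$, respectively, so the largest such error is $F(v_X)=z_X$. This proves (ii) for $X$, and (i) for its arcs to and from the old vertices. The same holds for $Y$.

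Finally, let $w_p\ge w_q$, the other case being symmetric. By (\ref{finalists}), $v_X\ge v_Y$, with equality exactly when $w_p=w_q$. Hence $z_X\ge z_Y$, that is, $v_X/v_p\le v_Y/v_q$. So $0\le w_X-w_Y\le w_p-w_q\le4\sigma$, and the draw between the finalists has error at most $e^{4\sigma}-1<z_Y$. This completes (i). The positions strictly decrease along the wins, so $G$ is acyclic.
\end{proof}

\begin{lemma}\label{curvature}
For $|u|\le2\sigma$, let $s$ solve (\ref{lift}) with $u_x=u$, and put $\mu=e^s/(1+a-e^s)$ and $\kappa(u)=-f_r''(u)$. Then $0<\mu\le1$ and
\[
f_r'(u)=1-\frac1{2k_r+\mu},\qquad 0<\kappa(u)\le\frac1{\sqrt a},\qquad |(\ln\kappa)'(u)|\le1.
\]
\end{lemma}

\begin{proof}
We have $s\le2\sigma\le h/250$. So $e^s\le\sqrt a\le(1+a)/2$, and $\mu\le\min\{1,2/\sqrt a\}$. Moreover $g'(s)=-\mu$, $d\mu/ds=\mu+\mu^2$ and $ds/du=-1/(2k_r+\mu)$. This gives the formula for $f_r'$, as well as
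\[
\kappa=\frac{\mu+\mu^2}{(2k_r+\mu)^3},\qquad
\frac{d\ln\kappa}{ds}=1+2\mu-\frac{3(\mu+\mu^2)}{2k_r+\mu}\in[0,3].
\]
The bounds follow from $2k_r\ge200$.
\end{proof}

We can now simulate straight-line programs. It is useful to give them, besides $0$ and $1$, a third input $\tau$ that reflects the value of $a$.

\begin{proposition}\label{simulation}
Given a straight-line program of length $m\ge1$ computing a polynomial $\Pi(\tau)$, one can construct in polynomial time an acyclic digraph $G$ with $O(m^3)$ vertices, two of which are $X$ and $Y$, with the following property. There is a continuous function $\tau:(1,\infty)\to(0,1)$ with $\tau(3)-\tau(2)=\Omega(m^{-2})$ such that, for every $a>1$,
\begin{enumerate}
\item $X$ and $Y$ have the two largest weights in $v(A(G,a))$, and $|w_X-w_Y|\le2^{-2^m}$;
\item if $|\Pi(\tau(a))|\ge1$, then $w_X-w_Y$ has the same sign as $\Pi(\tau(a))$.
\end{enumerate}
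If the program needs to store only a bounded number of values at a time, then $O(m^2)$ vertices suffice.
\end{proposition}

\begin{proof}
The computation proceeds in \emph{layers}. A layer is a set of vertices with deviations in $[-2\sigma,2\sigma]$, and its \emph{width} is the largest difference between them. A \emph{signal} $\alpha=(x^+,x^-)$ is a pair of vertices of one layer. Its value is $[\alpha]=u_{x^+}-u_{x^-}$, so exchanging the two vertices negates it. Each layer is obtained from the previous one by applying the same combination of gates, with the same ranks, to various inputs. This takes at most five ranks. There will be $3m+3$ such steps, so we put $R=5(3m+3)$.

Let $\alpha=(x^+,x^-)$ and $\beta=(y^+,y^-)$. An \emph{additive} layer consists of signals
\[
\big(\mean(x^+,y^+),\ \mean(x^-,y^-)\big),\qquad\text{of value }([\alpha]+[\beta])/4.
\]
For a \emph{multiplicative} layer, put
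\[
\Phi(x,y,x',y')=\mean\big(\lift(\mean(x,y)),\ \lift(\mean(x',y'))\big)
\]
and use the signals $\big(\Phi(x^+,y^-,x^-,y^+),\ \Phi(x^+,y^+,x^-,y^-)\big)$. Write $f=f_r$ for the function common to all the lifts of this layer, and $t=(u_{x^-}+u_{y^-})/4$. By the mean value theorem, the value of such a signal is
\begin{equation}\label{product}
\tfrac14\Big(f\big(t+\tfrac{[\alpha]}4\big)+f\big(t+\tfrac{[\beta]}4\big)-f\big(t+\tfrac{[\alpha]+[\beta]}4\big)-f(t)\Big)=\frac{\kappa(\xi)}{64}[\alpha][\beta],
\end{equation}
where $2\xi$ lies in the interval spanned by the deviations of the previous layer. Since $0<f'<1$, neither kind of layer increases the width.

\emph{A narrow layer.} Start with the two vertices of the spine with deviations $s_0$ and $0$. Square this signal $2m+2$ times using (\ref{product}). The first result is positive and at most $h^2e^{-h/2}/64<1/4$. Each further one is positive and at most the square of its predecessor. We obtain a signal $(x,y)$ of value
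\[
0<d\le2^{-2^{2m+2}}.
\]

\emph{The inputs.} Put $\Psi(x',y')=\mean(\lift(x'),y')$ and form the layer consisting of $\Psi(y,y)$, $\Psi(y,x)$ and $\Psi(x,y)$. Its width is $d/4$. The signals
\[
\big(\Psi(y,y),\Psi(y,y)\big),\qquad\big(\Psi(y,x),\Psi(y,y)\big),\qquad\big(\Psi(y,x),\Psi(x,y)\big)
\]
have the values $0$, $d/4$ and $\tau d/4$, where
\[
\tau=1-\frac{f_r(u_x)-f_r(u_y)}{u_x-u_y}=\frac1{2k_r+\mu}
\]
and $\mu$ is as in Lemma \ref{curvature} at an intermediate point. All the positions are continuous in $a$, and so is $\tau$. For $a=2$ we have $\mu\ge1/2$. For $a=3$ we have $e^s\le3^{1/250}$, so $\mu\le2/5$. Hence $\tau(3)-\tau(2)\ge1/(10(2k_r+1)^2)=\Omega(m^{-2})$.

\emph{The program.} Each instruction is executed by one layer. The constants and the values needed later are carried through it by adding $0$ or multiplying by $1$. All the values of the program are at most $B=2^{2^m}$ in absolute value. Put $\eta_j=(7B)^jd$. Then $\eta_m<1$, since $m(2^m+3)<2^{2m+2}$.

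We claim that after $j$ instructions there is $\lambda_j>0$ such that each stored number $\pi$ is represented by a signal of value $\lambda_j\tilde\pi$ with $|\tilde\pi-\pi|\le\eta_j$. This holds for $j=0$ with $\lambda_0=d/4$. In an additive layer take $\lambda_{j+1}=\lambda_j/4$; the error at most doubles.

In a multiplicative layer all the points $\xi$ in (\ref{product}) lie in an interval of length at most $d/2$. Let $\kappa_0$ be the value of $\kappa$ at one of them. By Lemma \ref{curvature}, $\kappa(\xi)=\kappa_0(1+\zeta)$ with $|\zeta|\le d$. Take $\lambda_{j+1}=\kappa_0\lambda_j^2/64$. A product $\pi_1\pi_2$ is then represented by $\tilde\pi_1\tilde\pi_2(1+\zeta)$. We have $|\tilde\pi_1\tilde\pi_2-\pi_1\pi_2|\le3B\eta_j$, and $|\pi_1\pi_2|\le B$ gives $|\tilde\pi_1\tilde\pi_2|\le4B$. So the new error is at most $3B\eta_j+4Bd\le\eta_{j+1}$, which proves the claim.

If $|\Pi(\tau)|\ge1$, the output signal $(p,q)$ therefore has the sign of $\Pi(\tau)$. In any case its absolute value is at most $d$. Attach the finalists to $p$ and $q$ and apply Lemma \ref{certificate}. Each gate adds $O(m)$ vertices, and each layer has a bounded number of gates per stored value. This gives the bounds on the size.
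\end{proof}

We arrive at the main result.

\begin{theorem}\label{main}
There is a constant $c>0$ such that the lexicographic LWAE method has the following properties.
\begin{enumerate}
\item Finding a best variant, and finding the whole ranking, for a rational PCM are polynomial-time Turing equivalent to \PosSLP. For every fixed rational $a>1$, deciding whether a given variant is the best one for $A(G,a)$ is \PosSLP-hard under many-one reductions, even if $G$ is acyclic and the best variant is unique.
\item For infinitely many $n$ there is an acyclic digraph $G$ on $n$ vertices such that, for every $a>1$, the two largest weights for $A(G,a)$ satisfy
\[
0<\ln(v_X/v_Y)\le2^{-2^{c\sqrt n}}.
\]
\item For infinitely many $n$ there is an acyclic digraph $G$ on $n$ vertices such that the best variant for $A(G,a)$ changes at least $2^{c\sqrt n}$ times as $a$ increases from $2$ to $3$.
\end{enumerate}
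\end{theorem}

\begin{proof}
Given a program computing an integer $N$, apply Proposition \ref{simulation} to $\Pi=2N-1$. The unique best variant is $X$ if $N>0$, and $Y$ otherwise. Together with Theorem \ref{upper}, this proves the first part.

For the second part use the program that squares the constant $1$ a total of $m$ times. Here $n=O(m^2)$.

For the third part iterate $t\mapsto2t^2-1$ a total of $j$ times, starting from $\tau$. Then $m=3j$ and $n=O(j^2)$, and $\Pi$ is the Chebyshev polynomial of degree $2^j$. It takes the values $1$ and $-1$ alternately at points that divide $[-1,1]$ into intervals shorter than $4\cdot2^{-j}$. So $[\tau(2),\tau(3)]$ contains $\Omega(2^j/j^2)$ consecutive points of this kind. For each of them take the first $a\in[2,3]$ at which $\tau(a)$ reaches it. These values of $a$ increase, and the unique best variant alternates between $X$ and $Y$ along them.
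\end{proof}

For comparison, under the eigenvector method two variants of $A(G,a)$ are tied either for all $a$ or for $O(n^2)$ values of $a$. Indeed, the Perron root $\lambda$ of $aA(G,a)$ is analytic in $a$, so the points $(a,\lambda)$ lie on one irreducible curve of degree $O(n)$. The eigenvector is a column of the adjugate of $\lambda I-aA(G,a)$, whose entries are polynomials of degree $O(n)$, and B\'ezout's theorem applies.

\section{Conclusion}

The weights of the lexicographic LWAE method behave well. They are monotone and Lipschitz continuous in the judgements, and they can be approximated in polynomial time. Their exact order, however, is computable in polynomial time if and only if \PosSLP{} is. This is so on every rational comparison scale that contains $1$ and at least one other value with its reciprocal, including the scale of Saaty.

The hard instances are large and consist of near ties, so they do not conflict with the short running times reported in \cite{AF}. By Theorem \ref{approx}, the order of any two variants whose log-weights differ by at least $\varepsilon$ can be certified in time polynomial in the input size and $\log(1/\varepsilon)$.

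Our construction relies on draws. We do not know whether the ranking remains hard on a fixed finite scale when no two variants may be judged equal.

\begin{thebibliography}{99}

\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, P.B. Miltersen, On the complexity of numerical analysis, \emph{SIAM J. Comput.} 38 (2009), 1987--2006.

\bibitem{AF} M. Anholcer, J. F\"ul\"op, Deriving priorities from inconsistent PCM using the network algorithms, arXiv:1510.04315 (2015).

\bibitem{BCC} R. Blanquero, E. Carrizosa, E. Conde, Inferring efficient weights from pairwise comparison matrices, \emph{Math. Methods Oper. Res.} 64 (2006), 271--284.

\bibitem{BG} E. Bombieri, W. Gubler, \emph{Heights in Diophantine Geometry}, Cambridge University Press, 2006.

\bibitem{BC} S. Boz\'oki, L. Csat\'o, Theoretical properties of the eigenvector method, arXiv:2603.24274 (2026).

\bibitem{BJ} P. B\"urgisser, G. Jindal, On the hardness of PosSLP, arXiv:2307.08008 (2023).

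\bibitem{ChooWedley} E.U. Choo, W.C. Wedley, A common framework for deriving preference values from pairwise comparison matrices, \emph{Comput. Oper. Res.} 31 (2004), 893--908.

\bibitem{CP} L. Csat\'o, D.G. Petr\'oczy, On the monotonicity of the eigenvector method, arXiv:1902.10790 (2019).

\bibitem{ESY} K. Etessami, A. Stewart, M. Yannakakis, A polynomial time algorithm for computing extinction probabilities of multitype branching processes, \emph{SIAM J. Comput.} 46 (2017), 1515--1553.

\bibitem{GLD} C. Genest, F. Lapointe, S.W. Drury, On a proposal of Jensen for the analysis of ordinal pairwise preferences using Saaty's eigenvector scaling method, \emph{J. Math. Psych.} 37 (1993), 575--610.

\bibitem{Krivulin} N. Krivulin, Using tropical optimization techniques to evaluate alternatives via pairwise comparisons, arXiv:1503.04003 (2015).

\bibitem{Lang} S. Lang, \emph{Fundamentals of Diophantine Geometry}, Springer, 1983.

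\bibitem{Megiddo} N. Megiddo, Combinatorial optimization with rational objective functions, \emph{Math. Oper. Res.} 4 (1979), 414--424.

\bibitem{MS} T. Miltzow, R.F. Schmiermann, On classifying continuous constraint satisfaction problems, \emph{Proc. FOCS 2021}.

\bibitem{RSS} U.G. Rothblum, H. Schneider, M.H. Schneider, Characterizations of max-balanced flows, \emph{Discrete Appl. Math.} 39 (1992), 241--261.

\bibitem{Saaty} T.L. Saaty, \emph{The Analytic Hierarchy Process}, McGraw-Hill, 1980.

\bibitem{SS} H. Schneider, M.H. Schneider, Max-balancing weighted directed graphs and matrix scaling, \emph{Math. Oper. Res.} 16 (1991), 208--222.

\bibitem{TV} S.P. Tarasov, M.N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, \emph{Discrete Appl. Math.} 156 (2008), 2070--2078.

\bibitem{RMDP} The complete computational complexity of discounted robust Markov decision processes, preprint, arXiv:2612.22698 (2026).

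\end{thebibliography}

\end{document}
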